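\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem*{restated}{Theorem 1 (restated)}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of Last-Iterate Convergence of No-Regret Learning in the Ultimatum Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ultimatum game is the basic model of bargaining, and its many equilibria make it a natural test for learning algorithms. Kamp, Liebman, and Fish proved that when both players run Follow the Regularized Leader (FTRL) with the Euclidean regularizer, play is eventually an $\epsilon$-Nash equilibrium for every $\epsilon>0$. Their proof uses ten lemmas and an induction through five kinds of state. We give a self-contained proof of about half a page. The responder's strategy converges by monotonicity, whatever the proposer does, and the proposer then learns to best respond to the limit. The only property of the game that we use is that accepting every offer is weakly dominant, so the proof also covers arbitrary reference points in the regularizer, a case that they left open. A separate argument recovers their bound on convergence time, with a double exponential in place of a tower of exponentials.
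\end{abstract}

\section{Introduction}

Wages and prices are often settled by bargaining, and increasingly the bargainers are algorithms. In the \emph{ultimatum game}, one player proposes a division of a surplus and the other either takes it or leaves both with nothing. Every division is the outcome of some Nash equilibrium (NE), so players who meet repeatedly have to learn which one to play.

No-regret algorithms are a natural way to learn, but a regret bound says little about what is played in any particular round. The stronger property of \emph{last-iterate convergence} asks that the current strategies approach equilibrium. For Follow the Regularized Leader (FTRL)~\citep{shalev} this can fail even in zero-sum games~\citep{bailey}. Kamp, Liebman, and Fish~\citep{klf} showed that it holds in the ultimatum game, for the Euclidean regularizer, every learning rate, and all initial strategies. Their proof follows the responder's largest acceptance threshold and the proposer's smallest offer through five possible configurations, and then inducts on the threshold.

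In this work, we show that \textbf{their theorem follows from the convergence of monotone sequences}. Each acceptance threshold has a cumulative loss relative to accepting everything, and this loss never decreases. This makes the responder's strategy converge against any proposer. The two players can therefore be analyzed one after the other, without following how they interact.

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:prelim} sets up the game and the algorithm, and Section~\ref{sec:results} states the results. Appendix~\ref{app:main} contains the whole proof of the convergence theorem. Appendix~\ref{app:rate} bounds the convergence time and is not needed for that proof.

\section{Related Work}\label{sec:related}

The closest work is~\citep{klf}, whose July 2025 version we follow. We take the model and the statement of the main theorem from it, and we know of no other proof of that theorem. It builds on results for a variant of FTRL with an $\ell_1$ regularizer~\citep{kampfish}. We use none of the lemmas of either paper as a black box. Our bound on convergence time does borrow its plan from~\citep{klf}: follow the largest threshold, reduce to a linear recurrence in two variables, and control small quantities by their denominators.

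Two ideas in our convergence proof are classical. The first is that either a weakly dominated action dies out, or the opponent's actions that expose it die out. This is known for the replicator dynamics~\citep{weibull} and for regularized learning in continuous time~\citep[Section~4]{ms}. The second is that a learner abandons actions whose cumulative payoffs fall far behind. This underlies the elimination of dominated actions and the fact that limits of play are equilibria~\citep{ms}, as well as the analysis of mean-based algorithms~\citep{braverman,deng}. What we add is the observation that the responder's Lagrange multiplier is monotone. It supplies the convergence needed to combine the two ideas, in discrete time and at any learning rate.

Finally, there are related results for other dynamics. Gale, Binmore, and Samuelson~\citep{gbs} study replicator dynamics in the ultimatum game, and Cressman and Schlag~\citep{cs} show that interior replicator trajectories lead to Nash equilibrium play in generic games of perfect information. We do not rely on these results.

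\section{Preliminaries}\label{sec:prelim}

\paragraph{Normal form ultimatum game}
Fix an integer $D>1$. A firm chooses an offer $i\in\{0,\dots,D\}$, and a worker simultaneously chooses an acceptance threshold $j\in\{0,\dots,D\}$. If $j\le i$, the worker receives $i/D$ and the firm receives $1-i/D$. Otherwise both receive $0$. This is the game $\mathcal G^{(1)}$ of~\citep{klf}, with actions labeled by integers. Write $x$ for a mixed strategy of the firm and $y$ for one of the worker, and define
\[
v_i(y)=\Big(1-\frac iD\Big)\sum_{j\le i}y_j,
\qquad
\ell_j(x)=\sum_{i<j}\frac iD\,x_i\ \ge 0 .
\]
Here $v_i(y)$ is the firm's payoff from offer $i$, and $\ell_j(x)$ is what the worker loses by using threshold $j$ instead of threshold $0$.

\paragraph{Approximate NE}
Threshold $0$ is always a best response. So the most that the firm and the worker can gain by deviating is, respectively,
\[
\Gamma_f(x,y)=\max_i v_i(y)-\sum_i x_iv_i(y),
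\qquad
\Gamma_w(x,y)=\sum_j y_j\,\ell_j(x).
\]
The profile $(x,y)$ is an \emph{$\epsilon$-NE} if both gains are at most $\epsilon$.

\paragraph{Follow-the-Regularized-Leader}
The first-round strategies $x^1,y^1$ are arbitrary. In each round $t\ge2$, each player chooses the mixed strategy $p$ that maximizes $\eta\langle U,p\rangle-\frac12\|p-\alpha\|_2^2$. Here $\eta>0$ is the learning rate, $U$ is the vector of that player's cumulative expected payoffs over rounds $1,\dots,t-1$, and $\alpha\in\mathbb R^{D+1}$ is that player's \emph{reference point}, $\alpha_f$ or $\alpha_w$.

Let $\Pi(z)=\argmax_p\big(\langle z,p\rangle-\frac12\|p\|_2^2\big)$, the maximum being over the simplex. Adding a constant to all entries of $z$ does not change $\Pi(z)$, so for $t\ge 2$ the update is
\begin{equation}\label{eq:ftrl}
x^t=\Pi(\alpha_f+V^t),\quad y^t=\Pi(\alpha_w-g^t),
\qquad\text{where}\quad
V^t=\eta\sum_{s<t}v(y^s),\quad g^t=\eta\sum_{s<t}\ell(x^s).
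\end{equation}

\section{Last-Iterate Convergence to $\epsilon$-NE}\label{sec:results}

Our first result contains Theorem~1 of~\citep{klf}, which is the case $\alpha_f=\alpha_w=\mathbf 0$, $D>2$.

\begin{theorem}\label{thm:main}
Let both players follow~\eqref{eq:ftrl}, with any $\eta>0$, any $D>1$, any reference points, and any initial strategies. For every $\epsilon>0$ there is a finite $t_\epsilon$ such that $(x^t,y^t)$ is an $\epsilon$-NE for all $t\ge t_\epsilon$.
\end{theorem}

The idea is as follows. The worker's strategy is an explicit function of the losses $g^t_j$ and of one multiplier, and all of these are monotone in $t$. So it converges. A threshold with unbounded loss is eventually dropped, and a threshold with bounded loss costs almost nothing in late rounds, so the worker's gain from deviating vanishes. The firm faces a convergent opponent and eventually drops every offer that is not a best response to the limit, so its gain vanishes too.

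The argument uses nothing about the payoffs except $\ell_j\ge\ell_0=0$. It therefore applies to every finite two-player game in which one player has an action that is a best response to everything. In the setting of~\citep{klf}, a few more lines show that play converges to a single exact equilibrium, of the form described there.

\begin{corollary}\label{cor:limit}
If $\alpha_f=\alpha_w=\mathbf 0$ and $D>2$, then $(x^t,y^t)$ converges to a NE in which the firm makes a single offer $k\ge1$, and $k$ is the largest threshold that the worker uses.
\end{corollary}

Theorem~\ref{thm:main} gives no bound on $t_\epsilon$. For rational data and $\eta\le1$, Theorem~2 of~\citep{klf} bounds it by a tower of exponentials of height proportional to $D$, plus $O\big(\frac{D^2}{\eta}\log\frac{D^3}{\epsilon}\big)$. Under the same hypotheses we improve both terms.

\begin{theorem}\label{thm:rate}
Let $\alpha_f=\alpha_w=\mathbf 0$, $D>2$, and $0<\eta\le1$. Suppose $\eta$ and the entries of $x^1,y^1$ are rational with common denominator $N$, and put $K=30\frac D\eta\log_2(ND)$. For $0<\epsilon<1$, the profile $(x^t,y^t)$ is an $\epsilon$-NE whenever
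\[
t\ \ge\ 2^{K^{6D}}+\frac{3\sqrt D}{\eta}\ln\frac1\epsilon .
\]
\end{theorem}

If each input has a $c$-bit denominator, as in~\citep{klf}, then we may take $\log_2N\le(2D+3)c$, and the first term is $\exp\exp\big(O(D\log(cD/\eta))\big)$. The tower disappears because the worker does not move during the longest waits, so these waits do not enlarge any denominator. We do not know whether this bound is tight.

\appendix

\section{FTRL in the Ultimatum Game Always Converges to $\epsilon$-NE}\label{app:main}

\subsection{Set-up and the Lagrange Multiplier}

We need only the standard formula for projection onto the simplex (see, e.g., \citep[Example~3.2]{ms}). Write $u_+=\max\{u,0\}$.

\begin{claim}\label{clm:proj}
For every $z$ there is a $\lambda\in\mathbb R$ with $\Pi(z)_a=(z_a+\lambda)_+$ for all $a$. In particular, $\Pi(z)_a=0$ if $z_b\ge z_a+1$ for some $b$.
\end{claim}

\begin{proof}
By continuity, choose $\lambda$ so that the numbers $(z_a+\lambda)_+$ sum to $1$. Coordinate by coordinate, they maximize $\sum_a\big((z_a+\lambda)p_a-\frac12p_a^2\big)$ over $p\ge0$. On the simplex, this function differs from the objective defining $\Pi(z)$ by the constant $\lambda$. If $z_b\ge z_a+1$, then $z_a+\lambda\le\Pi(z)_b-1\le0$.
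\end{proof}

\subsection{Convergence to $\epsilon$-NE}

We restate the theorem in terms of the two gains and prove one lemma for each player.

\begin{restated}
Under~\eqref{eq:ftrl}, $\Gamma_w(x^t,y^t)\to0$ and $\Gamma_f(x^t,y^t)\to0$.
\end{restated}

\begin{lemma}\label{lem:worker}
The strategies $y^t$ converge, and $\Gamma_w(x^t,y^t)\to0$.
\end{lemma}

\begin{proof}
By Claim~\ref{clm:proj}, for $t\ge2$ we have
\begin{equation}\label{eq:y}
y^t_j=(\alpha_{w,j}-g^t_j+\lambda^t)_+ .
\end{equation}
Each $g^t_j$ is nondecreasing in $t$, since $\ell_j\ge0$. Hence so is $\lambda^t$: if it fell, then no entry of $y^t$ would rise and every positive entry would fall, although the entries always sum to $1$. Also $\lambda^t\le1-\alpha_{w,0}$, because $g^t_0=0$ and $y^t_0\le1$. So $\lambda^t$ converges.

Now fix $j$. If $g^t_j\to\infty$, then~\eqref{eq:y} gives $y^t_j=0$ for all large $t$. Otherwise $g^t_j$ converges, so $y^t_j$ converges and $\eta\,\ell_j(x^t)=g^{t+1}_j-g^t_j\to0$. In both cases $y^t_j$ converges and $y^t_j\,\ell_j(x^t)\to0$. Summing over $j$ gives $\Gamma_w(x^t,y^t)\to0$.
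\end{proof}

\begin{lemma}\label{lem:firm}
If $y^t\to y^*$, then for all large $t$ the strategy $x^t$ uses only best responses to $y^*$, and $\Gamma_f(x^t,y^t)\to0$.
\end{lemma}

\begin{proof}
Suppose $v_i(y^*)<v_b(y^*)$. The increments of $V^t_b-V^t_i$ tend to $\eta\,(v_b(y^*)-v_i(y^*))>0$, so $V^t_b-V^t_i\to\infty$. By Claim~\ref{clm:proj}, $x^t_i=0$ for all large $t$. There are finitely many offers, so eventually $x^t$ is supported on maximizers of $v(y^*)$. From then on, $\Gamma_f(x^t,y^t)\le2\|v(y^t)-v(y^*)\|_\infty$, which tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:worker} gives $\Gamma_w\to0$ and the hypothesis of Lemma~\ref{lem:firm}, which gives $\Gamma_f\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
Let $y^*=\lim y^t$, and let $k$ be the largest threshold with $y^*_k>0$. Since $0=g^t_0=g^t_1\le g^t_2\le\cdots$, equation~\eqref{eq:y} gives
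\begin{equation}\label{eq:sorted}
y^t_0=y^t_1\ge y^t_2\ge\dots\ge y^t_D\qquad(t\ge2).
\end{equation}
Thus $y^*_0=y^*_1>0$ and $k\ge1$. Against $y^*$, offer $0$ is strictly worse than offer $1$, because $y^*_0<2(1-1/D)y^*_0$, and every offer above $k$ is strictly worse than $k$. By Lemma~\ref{lem:firm}, these offers are eventually dropped. Since $y^*_k>0$, the loss $g^t_k$ is bounded, so $\ell_k(x^t)\to0$ and $x^t_i\to0$ for $0<i<k$. Hence $x^t_k\to1$. The limit is a NE by Theorem~\ref{thm:main} and the continuity of $\Gamma_f$ and $\Gamma_w$.
\end{proof}

\section{Calculating a Convergence Rate}\label{app:rate}

We now prove Theorem~\ref{thm:rate}, and we assume its hypotheses throughout. The plan is to cut time into at most $5D$ runs and to show that each finite run multiplies the bit size of the state by at most $K$.

For $t\ge 2$, let $k_t\ge1$ be the largest threshold with $y^t_{k_t}>0$. For $1\le i\le D$, put
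\begin{equation}\label{eq:d}
d^t_i=v_i(y^t)-v_{i-1}(y^t)=\frac1D\Big((D-i+1)\,y^t_i-\sum_{j\le i}y^t_j\Big),
\qquad
\Delta^t_i=V^t_i-V^t_{i-1}.
\end{equation}
Then $|d^t_i|\le1$ and $\Delta^{t+1}_i=\Delta^t_i+\eta d^t_i$. Moreover, $d^t_i=-1/D$ for $i>k_t$.

\begin{lemma}\label{lem:top}
Let $S^t_k=\sum_{j<k}(g^t_k-g^t_j)=\frac\eta D\sum_{s<t}\sum_{i<k}i(i+1)\,x^s_i$. For $t\ge2$, we have $y^t_k>0$ if and only if $S^t_k<1$. In particular, $k_t$ is nonincreasing. If $k=k_t$, then
\begin{equation}\label{eq:q}
d^t_k=\frac1D\Big(\frac{(D-k+1)(1-S^t_k)}{k+1}-1\Big).
\end{equation}
\end{lemma}

\begin{proof}
We have $S^t_k=\sum_j(g^t_k-g^t_j)_+$ and $1=\sum_j(\lambda^t-g^t_j)_+$. So $S^t_k<1$ exactly when $g^t_k<\lambda^t$, that is, when $y^t_k>0$. As $S^t_k$ is nondecreasing in $t$, a dropped threshold never returns. If $k=k_t$, then summing~\eqref{eq:y} over $j\le k$ gives $1=(k+1)y^t_k+S^t_k$. Substitute this into~\eqref{eq:d}.
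\end{proof}

\begin{lemma}\label{lem:support}
Let $t\ge t_0:=\lceil6D^2/\eta\rceil$ and $1\le k\le D$. Then $\Delta^t_1\ge1$, and the following hold.
\begin{enumerate}
\item[(a)] If $\Delta^t_k\le-1$, then $x^t$ is supported on $\{1,\dots,k-1\}$.
\item[(b)] If $|\Delta^t_k|<1$, then $x^t$ is supported on $\{k-1,k\}$, and $x^t_{k-1}=(1-\Delta^t_k)/2$.
\item[(c)] If $\Delta^t_k\ge1$, then $x^t$ is supported on $\{k,\dots,D\}$.
\item[(d)] If $d^t_{k_t}\ge0$, then the offer $k_t$ is a best response to $y^t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s\ge2$. By~\eqref{eq:sorted}, $y^s_0\ge\frac1{D+1}$, so $d^s_1=(1-\frac2D)y^s_0\ge\frac1{4D}$. Hence $\Delta^t_1\ge\eta\big(\frac{t-2}{4D}-1\big)\ge1$.

For $1\le i<D$, equations~\eqref{eq:sorted} and~\eqref{eq:d} give
\[
D(d^s_i-d^s_{i+1})\ge2y^s_{i+1}
\qquad\text{and}\qquad
1+Dd^s_{i+1}=(D-i)\,y^s_{i+1}+\sum_{j>i+1}y^s_j\le2Dy^s_{i+1}.
\]
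Therefore
\begin{equation}\label{eq:concave}
d^s_i\ge\Big(1+\frac1D\Big)d^s_{i+1}+\frac1{D^2}.
\end{equation}
If $d^t_{k_t}\ge0$, this gives $d^t_i\ge0$ for all $i\le k_t$, which proves (d).

For $s=1$, inequality~\eqref{eq:concave} fails by at most $3$. Summing over $s<t$ and multiplying by $\eta$ gives
\[
\Delta^t_i\ge\Big(1+\frac1D\Big)\Delta^t_{i+1}+\frac{\eta(t-1)}{D^2}-3\ge\Big(1+\frac1D\Big)\Delta^t_{i+1}+\frac{26}9 .
\]
So $\Delta^t_{i+1}>-1$ implies $\Delta^t_i\ge1$. By induction, $\Delta^t_k>-1$ implies $\Delta^t_i\ge1$ for all $i<k$, and $\Delta^t_k<1$ implies $\Delta^t_i\le-1$ for all $i>k$. By Claim~\ref{clm:proj}, $\Delta^t_i\ge1$ forces $x^t_{i-1}=0$, and $\Delta^t_i\le-1$ forces $x^t_i=0$. This gives the supports in (a)--(c). In case (b), the formula in Claim~\ref{clm:proj} shows that neither of the two offers has mass $1$, so both have positive mass and $x^t_k-x^t_{k-1}=\Delta^t_k$.
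\end{proof}

\paragraph{Runs}
Call a round $t\ge t_0$ \emph{low}, \emph{middle}, or \emph{high} according as (a), (b), or (c) applies with $k=k_t$. A \emph{run} is a maximal interval of such rounds on which both $k_t$ and the type are constant. While $k_t=k$, the increments $\eta d^t_k$ are nonincreasing by~\eqref{eq:q}, so $\Delta^t_k$ is concave in $t$. Each value of $k$ thus contributes at most five runs. There are at most $5D$ runs in all, and the last one is infinite.

\paragraph{Bit size}
For $t\ge2$, let $M_t$ be the least common denominator of the numbers $g^t_j$ with $j\le k_t$ and of all the numbers $y^t_j$, $\Delta^t_i$, $d^t_i$, and $\eta d^t_i$. Put $H_t=\log_2(tM_t)$ and $h=6\log_2(ND)$, so that $K=5Dh/\eta$.

By Claim~\ref{clm:proj}, if $\Pi(z)$ has support $I$, then its nonzero entries are $\big(1+\sum_{b\in I}(z_a-z_b)\big)/|I|$. Computing in turn $x^t$, the losses $g^{t+1}_j$ with $j\le k_{t+1}$, $y^{t+1}$, $d^{t+1}$, and $\eta d^{t+1}$ therefore multiplies a common denominator by integers of size at most $D+1$, $ND$, $D+1$, $D$, and $N$. The numbers $\Delta^{t+1}_i$ need no new factor. So $M_{t+1}\le(ND(D+1))^2M_t$, and in the same way $M_2\le N^3D^2(D+1)$. It follows that $H_2\le h$ and
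\begin{equation}\label{eq:bits}
H_{t+1}\le H_t+h,\qquad H_{t_0}\le t_0h\le K^2 .
\end{equation}

\begin{lemma}\label{lem:run}
Consider a run that starts in round $t$. If it has finite length $L$, then $H_{t+L}\le KH_t$. If it is infinite, then $(x^s,y^s)$ is an $\epsilon$-NE for all $s\ge t^2+\frac{3\sqrt D}\eta\ln\frac1\epsilon$.
\end{lemma}

\begin{proof}
Let $k=k_t$. By~\eqref{eq:bits}, the first conclusion holds whenever $L\le4DH_t/\eta$.

\emph{Low runs.} Each round raises $S_k$ by at least $2\eta/D$, and $S_k<1$ throughout the run. So the run is finite, with $L\le1+D/(2\eta)\le4DH_t/\eta$.

\emph{Middle runs.} Here $k\ge2$, since $\Delta^t_1\ge1$. Put $p_s=(1-\Delta^s_k)/2$, and let $q_s$ be the right side of~\eqref{eq:q} at time $s$, with $k$ held fixed. For $s$ in the run, Lemmas~\ref{lem:top} and~\ref{lem:support}(b) give
\[
p_{s+1}=p_s-\frac\eta2\,q_s,\qquad q_{s+1}=q_s-\frac\eta2\,\sigma^2p_s,
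\qquad\text{where}\quad
\sigma=\sqrt{\frac{2k(k-1)(D-k+1)}{(k+1)D^2}} .
\]
Since $D-1\le(k-1)(D-k+1)\le D^2/4$, we have $\frac{2}{3\sqrt D}\le\sigma<1$. So $\rho:=\eta\sigma/2$ lies in $\big[\frac{\eta}{3\sqrt D},\frac12\big)$. The recurrence gives
\begin{equation}\label{eq:unstable}
\sigma p_{s+1}-q_{s+1}=(1+\rho)(\sigma p_s-q_s).
\end{equation}

Suppose first that $q_t=\sigma p_t$. Then $p_{t+1}=(1-\rho)p_t\in(0,1)$ and $q_{t+1}=\sigma p_{t+1}>0$. The latter forces $S^{t+1}_k<1$, so round $t+1$ belongs to the run. By induction the run is infinite, with $p_s\le e^{-\rho(s-t)}$ and $q_s>0$. The firm puts mass $1-p_s$ on the offer $k$, which is surely accepted and is a best response by Lemma~\ref{lem:support}(d). So both gains are at most $p_s$, and the second conclusion follows.

Suppose instead that $q_t\ne\sigma p_t$. The map $u\mapsto u|u|$ is injective and $2$-Lipschitz on $[-1,1]$. Hence $\sigma^2p_t^2-q_t|q_t|$ is nonzero, and it is a rational number whose denominator divides $4(k+1)D^2M_t^2$. Using $t\ge6D^2$, we get
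\[
|\sigma p_t-q_t|\ge\frac1{8(D+1)D^2M_t^2}\ge\frac{2}{(tM_t)^2}=2^{1-2H_t}.
\]
But $|\sigma p_s-q_s|\le2$ throughout the run. By~\eqref{eq:unstable} and the inequality $1+\rho\ge2^\rho$, the run is finite, with $L\le1+2H_t/\rho\le4DH_t/\eta$.

\emph{High runs.} The firm makes no offer below $k$, so a high round leaves $g_0,\dots,g_k$ unchanged. By Lemma~\ref{lem:top} and~\eqref{eq:y}, it also leaves the largest threshold, the strategy $y$, and every $d_i$ unchanged. In particular, $M_{s+1}\le M_s$ for $s$ in the run.

If $d^t_k<0$, then $\Delta_k$ starts at no more than $t-1$ and falls by at least $1/M_t$ per round. So the run is finite, with $L\le tM_t$. Then $(t+L)M_{t+L}\le(tM_t)^2$, that is, $H_{t+L}\le2H_t$.

If $d^t_k\ge0$, then the run is infinite. For $i>k$, we have $\Delta^s_i\le\eta\big(t-\frac{s-t}D\big)$, which is at most $-1$ once $s\ge t+D(t+1/\eta)$, and so for all $s\ge t^2$. From then on the firm offers $k$ with probability $1$. This offer is surely accepted and is a best response by Lemma~\ref{lem:support}(d), so play is an exact NE.
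\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let the infinite run start in round $T$. At most $5D-1$ runs precede it, so~\eqref{eq:bits} and Lemma~\ref{lem:run} give $\log_2T\le H_T\le K^{5D+1}$. Hence $T^2\le2^{K^{6D}}$, and the second conclusion of Lemma~\ref{lem:run} completes the proof.
\end{proof}

\end{document}
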